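# The Exact Worst-Case Advantage of Greedy Minibatches over Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csiba and Richtárik introduced greedy minibatches: among all blocks of $\tau$ out of $n$ coordinates, update the one that maximizes the proportion function. They proved for this rule the same guarantee as for random minibatches, and suggested that the guarantee is loose. We determine by how much the true worst-case guarantee of the greedy rule can exceed that of the best random sampling. The largest possible factor is $1$ for $\tau=1$, it is $(1+o(1))\ln n/\ln\ln n$ for $\tau=2$, and it is $(2+o(1))\ln(n/\tau)$ for all $\tau\ge3$ as $n/\tau\to\infty$.

The case $\tau=2$ rests on a geometric result. A clipped Gaussian projection of a weighted $N$-point Euclidean set can be approximated in mean square by a function with squared Lipschitz constant $(2+o(1))\ln N/\ln\ln N$. This also gives the leading constant in the quadratic average distortion of finite Euclidean sets into the line.

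## 1 Introduction

Block coordinate methods reduce a large optimization problem to a sequence of small ones, and their speed depends on how the blocks are chosen. Consider
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ has a minimizer and is $M$-smooth for a matrix $M\succ0$:
$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac12h^\top Mh .$$
At iteration $k$ we select a block $S_k\subseteq[n]$ of size $\tau$ and set
$$x^{k+1}=x^k-\eta M_{[S_k]}^{-1}\nabla f(x^k),\qquad 0<\eta\le1. \tag{1}$$
Here $M_{[S]}^{-1}$ is the inverse of the principal submatrix $M_S$, padded with zeros.

Csiba and Richtárik [2] analyze (1), with $\eta=1$, through the *proportion function*
$$\theta(S,x)=\frac{q_S(\nabla f(x))}{\|\nabla f(x)\|^2},\qquad q_S(g):=g_S^\top M_S^{-1}g_S .$$
Their complexity bounds for strongly Polyak-Łojasiewicz (PL), weakly PL and general nonconvex functions are all inversely proportional to a lower bound on $\theta$, or on its expectation. For greedy minibatches and for an optimally designed sampling, the best lower bounds valid for all gradients are
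$$\theta^{\rm gr}_\tau(M):=\min_{\|g\|=1}\max_{|S|=\tau}q_S(g),\qquad 
\theta^{\rm ran}_\tau(M):=\max_p\lambda_{\min}\big(\mathbf E_{S\sim p}M_{[S]}^{-1}\big),$$
where $p$ ranges over all distributions on blocks of size $\tau$. Let $\theta^{\rm uni}_\tau(M)$ be the value obtained from the uniform distribution. Since a maximum dominates an average,
$$\theta^{\rm uni}_\tau\le\theta^{\rm ran}_\tau\le\theta^{\rm gr}_\tau. \tag{2}$$

The analysis of greedy minibatches in [2] is based on (2), and it is remarked there that a factor $n/\tau$ may be lost. For $M=I$ this happens at sparse gradients, but nothing is lost at $g=(1,\dots,1)$. This leaves the following question: *how much better than every random sampling can greedy minibatches be, when each rule faces its own worst gradient?*

### 1.1 Contributions

Define
$$A(n,\tau):=\sup_{M\succ0}\frac{\theta^{\rm gr}_\tau(M)}{\theta^{\rm ran}_\tau(M)},\qquad 
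A_0(n,\tau):=\sup_{M\succ0,\ M_{ii}=1}\frac{\theta^{\rm gr}_\tau(M)}{\theta^{\rm uni}_\tau(M)} .$$
The second quantity is the slack in the bound of [2] on diagonally normalized problems.

**Theorem 1.** *We have*
$$A(n,\tau)=\begin{cases}1,&\tau=1,\\[2pt] (1+o(1))\dfrac{\ln n}{\ln\ln n},&\tau=2,\\[8pt] (2+o(1))\ln(n/\tau),&\tau\ge3,\end{cases}$$
*where $o(1)\to0$ as $n/\tau\to\infty$, uniformly in $\tau$. The same formulas hold for $A_0(n,\tau)$.*

The case $\tau=1$ is elementary and serves as a baseline. To our knowledge the other two are new. We also prove the following.

(i) The constants $\theta^{\rm gr}_\tau$ and $\theta^{\rm ran}_\tau$ describe the actual worst-case rates on PL functions with a small PL constant. No selection rule beats the first, and no rule chosen independently of $f$ beats the second, by more than a factor $(2+\eta)/(2-\eta)$ (Proposition 4).

(ii) For every $M$, the constants obey the bounds in Table 1.

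(iii) Every Euclidean random vector $X$ with at most $N$ values admits a real 1-Lipschitz function of variance at least $(1-o(1))\frac{\ln\ln N}{2\ln N}\mathbf E\|X-\mathbf EX\|^2$. The constant $2$ is optimal (Corollary 10).

| selection rule | $1/\theta$ is at least | $1/\theta$ is at most |
|---|---|---|
| best sampling | $\operatorname{tr}M/\tau$ | $\lambda_{\max}+\operatorname{tr}M/\tau$ |
| greedy, $\tau=1$ | $\operatorname{tr}M$ | $\operatorname{tr}M$ |
| greedy, $\tau=2$ | $(1-o(1))\frac{\ln\ln n}{2\ln n}\operatorname{tr}M$ | $\lambda_{\max}+\operatorname{tr}M/2$ |
| greedy, $\tau\ge3$ | $(1-o(1))\frac{\operatorname{tr}M}{2\tau\ln(n/\tau)}$ | $\lambda_{\max}+\operatorname{tr}M/\tau$ |

*Table 1: The factor $1/\theta$ in the iteration complexity. In every row, also $1/\theta\ge\lambda_{\max}:=\lambda_{\max}(M)$.*

### 1.2 Outline

Section 2 treats single coordinates and reviews earlier work. Section 3 gives a geometric description of $q_S$ and relates the constants to convergence rates. Section 4 proves bounds valid for all block sizes. Sections 5 and 6 settle the cases $\tau\ge3$ and $\tau=2$. The longer proofs are in Appendix A, and the lemmas they use are in Appendix B.

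### 1.3 Notation

We write $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the $L^2$ norm of a random variable is $\|\cdot\|_{L^2}$.

We use two standard facts without comment. First, for $\delta\le1$ the unit sphere of $\mathbb R^d$ has a $\delta$-net of at most $(3/\delta)^d$ points. Second, a real $K$-Lipschitz function on a subset of $\mathbb R^d$ has a $K$-Lipschitz extension to $\mathbb R^d$. If the function is odd, the odd part of the extension is again such an extension.

## 2 Serial Coordinate Descent

### 2.1 Greedy selection and importance sampling

We begin with $\tau=1$, where the worst gradient can be written down.

**Proposition 2.** *For every $M\succ0$ we have $\theta^{\rm gr}_1=\theta^{\rm ran}_1=1/\operatorname{tr}M$. If $M$ has unit diagonal, this also equals $\theta^{\rm uni}_1$.*

*Proof.* Selecting $i$ with probability $M_{ii}/\operatorname{tr}M$ gives $\mathbf EM_{[S]}^{-1}=I/\operatorname{tr}M$. The vector $g_i=\sqrt{M_{ii}}$ has $\|g\|^2=\operatorname{tr}M$ and $q_{\{i\}}(g)=1$ for all $i$. Now apply (2). ∎

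### 2.2 Brief literature review

Importance sampling and greedy selection of single coordinates were analyzed by Nesterov [9]. Nutini et al. [11] improved the greedy rate by measuring strong convexity in the $\ell_1$ norm. Stich, Raj and Jaggi [16] gave an example on which greedy selection gains only a constant factor.

The greedy minibatch rule was proposed independently of [2] by Nutini, Laradji and Schmidt [10], under the name Gauss-Southwell-Quadratic. Their rate uses the PL constant in the norm $\max_S\sqrt{q_S(\cdot)}$. The number $\theta_\tau^{\rm gr}$ is the best constant in a lower bound on the square of that norm by $\|\cdot\|^2$.

The quantity $\lambda_{\min}(\mathbf EM_{[S]}^{-1})$ comes from [13]. It was computed for volume sampling by Rodomanov and Kropotov [14]; see [8] for determinantal sampling. Our lower bounds for random samplings follow from [14] and from a second-moment calculation as in [12].

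Matoušek and Rabinovich [7] showed that embedding $N$ Euclidean points into the line may require average distortion $\Omega(\sqrt{\ln N/\ln\ln N})$. Spalding-Jamieson [15] recently proved a matching $O(\cdot)$ bound. The order of magnitude in Corollary 10 is therefore due to these works. We add the leading constant for the quadratic average, and our proof does not use their results.

Lemma 11 collects known properties of estimation in Gaussian noise: the I-MMSE relation [3], a pathwise form of it in the spirit of [17], and the derivative of the mean square error [4]. We include their short proofs.

## 3 General Setup

### 3.1 Gram vectors

Write $M_{ij}=\langle v_i,v_j\rangle$. Then
$$q_S(g)=\sup\Big\{2\langle g,h\rangle-\Big\|\sum_ih_iv_i\Big\|^2:\ \operatorname{supp}h\subseteq S\Big\}. \tag{3}$$
We use (3) to define $q_S(g)\in[0,\infty]$, and hence $\theta^{\rm gr}_\tau(M)$, for singular $M\succeq0$ as well. Clearly $q_S$ increases with $S$. Optimizing over the scale of $h$ shows that if $\max_{|S|=\tau}q_S(g)=K^2<\infty$, then
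$$|\langle g,h\rangle|\le K\Big\|\sum_ih_iv_i\Big\|\qquad\text{whenever }|\operatorname{supp}h|\le\tau. \tag{4}$$

The next lemma allows us to use singular examples.

**Lemma 3.** *Let $M\succeq0$ have unit diagonal. For $0<\epsilon<1$, the matrix $M_\epsilon=(1-\epsilon)M+\epsilon I$ is positive definite with unit diagonal, and $\liminf_{\epsilon\to0}\theta^{\rm gr}_\tau(M_\epsilon)\ge\theta^{\rm gr}_\tau(M)$.*

*Proof.* By (3), $\max_Sq_S(g)$ is a supremum of continuous functions of $(M,g)$, so it is lower semicontinuous. Its minimum over the compact sphere $\|g\|=1$ is therefore lower semicontinuous in $M$. ∎

### 3.2 Convergence

Let $\xi(x)=f(x)-\min f$. We call $f$ *$\mu$-PL* if $\frac12\|\nabla f(x)\|^2\ge\mu\xi(x)$ for all $x$. A selection rule is *oblivious* if the law of $(S_0,S_1,\dots)$ does not depend on $f$, although it may depend on $M$. Independent samplings, cyclic rules and random reshuffling are all oblivious.

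**Proposition 4.** *Fix $M\succ0$, $\tau$ and $k\ge1$.*

*(i) On every $M$-smooth $\mu$-PL function,*
$$\mathbf E\xi(x^k)\le e^{-(2-\eta)\eta\mu\theta k}\xi(x^0)$$
*holds with $\theta=\theta^{\rm gr}_\tau$ for greedy minibatches, and with $\theta=\theta^{\rm ran}_\tau$ for the best sampling.*

*(ii) Let $0<\mu\le\lambda_{\min}(M)/2$. For every selection rule there is a nonzero $M$-smooth $\mu$-PL convex quadratic on which, for every $x^0$,*
$$\mathbf E\xi(x^k)\ge e^{-(2+\eta)\eta\mu\theta k}\xi(x^0)$$
*with $\theta=\theta^{\rm gr}_\tau$. If the rule is oblivious, this holds with $\theta=\theta^{\rm ran}_\tau$.*

*Proof.* See Appendix A.1. Part (i) is the argument of [2]. ∎

## 4 Proportion Function

### 4.1 Random minibatches

**Lemma 5.** *For every $M\succ0$,*
$$\theta^{\rm gr}_\tau\le\frac1{\lambda_{\max}},\qquad \frac1{\lambda_{\max}+\operatorname{tr}M/\tau}\le\theta^{\rm ran}_\tau\le\frac\tau{\operatorname{tr}M}.$$
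*If $M$ has unit diagonal, the bounds on $\theta^{\rm ran}_\tau$ also hold for $\theta^{\rm uni}_\tau$.*

*Proof.* See Appendix A.2. ∎

Define
$$\gamma_\tau(M):=\frac{\operatorname{tr}M}{\tau}\,\theta^{\rm gr}_\tau(M).$$
By Proposition 2, this is the speedup per updated coordinate of greedy minibatches over the serial greedy method. Lemma 5 gives
$$\gamma_\tau(M)\le\frac{\theta^{\rm gr}_\tau(M)}{\theta^{\rm ran}_\tau(M)}\le\gamma_\tau(M)+1. \tag{5}$$
For unit diagonal, the same holds with $\theta^{\rm uni}_\tau$ in the denominator. It remains to find how large $\gamma_\tau$ can be.

### 4.2 Greedy minibatches

**Theorem 6.** *Let $\Lambda=\ln(en/\tau)$. Every $M\succ0$ satisfies $\gamma_\tau(M)\le2\Lambda+2\sqrt\Lambda+1$.*

*Proof.* Let $g\sim N(0,M)$. Then $\mathbf E\|g\|^2=\operatorname{tr}M$, and each $q_S(g)$ is chi-squared with $\tau$ degrees of freedom. Taking expectations in $\theta^{\rm gr}_\tau\|g\|^2\le\max_Sq_S(g)$ gives $\tau\gamma_\tau\le\mathbf E\max_Sq_S(g)$. There are at most $e^{\tau\Lambda}$ blocks, so for $0<t<1/2$,
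$$\gamma_\tau\le\frac1{\tau t}\ln\sum_S\mathbf Ee^{tq_S(g)}\le\frac{\Lambda-\frac12\ln(1-2t)}{t}\le\frac\Lambda t+1+\frac t{1-2t}.$$
The last step is the usual chi-squared estimate [5]. Choose $1/t=2+\Lambda^{-1/2}$. ∎

A large advantage requires nearly dependent blocks. Rescale $M$ to unit diagonal, and let $\sigma$ be the smallest eigenvalue among the $\tau\times\tau$ principal submatrices of the result. Testing with $g_i=\sqrt{M_{ii}}$ gives $\gamma_\tau(M)\le1/\sigma$. Accordingly, the examples below are built from short linear dependencies.

## 5 Minibatches of Size at Least Three

The proof of Theorem 6 uses only gradients of the form $g_i=\langle w,v_i\rangle$. When $\tau\ge3$, we can force the worst gradient to have this form. By (4), a gradient with finite greedy value respects every linear relation among three of the $v_i$. A longer relation can be split into three-term relations by adding its partial sums to the family.

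**Theorem 7.** *For $\tau\ge3$ and $n/\tau\to\infty$, there are $n\times n$ matrices $M\succ0$ with unit diagonal and $\gamma_\tau(M)\ge(2-o(1))\ln(n/\tau)$. The error term depends only on $n/\tau$.*

*Proof.* See Appendix A.3. ∎

## 6 Minibatches of Size Two

Let $M\succ0$, put $u_i=v_i/\|v_i\|$, and write $g_i=\sqrt{M_{ii}}\,\phi_i$. Diagonalizing a $2\times2$ matrix gives
$$q_{\{i,j\}}(g)=\frac{(\phi_i-\phi_j)^2}{\|u_i-u_j\|^2}+\frac{(\phi_i+\phi_j)^2}{\|u_i+u_j\|^2}. \tag{6}$$
Thus pairs detect only the Lipschitz constant of the odd function $\pm u_i\mapsto\pm\phi_i$. A bad gradient for the greedy rule is an odd function with a large second moment and a small Lipschitz constant.

### 6.1 Lipschitz approximation of Gaussian projections

On $N$ points, the squared Lipschitz constant of a Gaussian projection can be of order $\ln N$. After clipping, a small nonlinear correction saves a factor $\ln\ln N$.

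**Theorem 8.** *There are numbers $K_N$ with $K_N^2=(2+o(1))\ln N/\ln\ln N$ such that the following holds for all sufficiently large $N$. Put $B=\ln\ln N$, and let $T$ be the projection of $\mathbb R$ onto $[-B,B]$.*

*Let $X$ be a random vector in $\mathbb R^d$, for any $d$, with at most $N$ values and $\mathbf E\|X\|^2\le1$. Let $Z\sim N(0,I)$ be independent of $X$. Then there are $K_N$-Lipschitz functions $\Phi_z:\mathbb R^d\to[-B,B]$, measurable in $z$, such that*
$$\mathbf E\big(\Phi_Z(X)-T(\langle Z,X\rangle)\big)^2\le26/B .$$
*If $X$ and $-X$ have the same law, each $\Phi_z$ can be taken odd.*

*Proof.* See Appendix A.4. ∎

The construction replaces $\langle z,x\rangle$ by a soft maximum over nearby support points and averages over the softness parameter. The entropy of $X$, which is at most $\ln N$, bounds the squared gradient summed over all scales. The usable scales fill an interval of logarithmic length about $\frac12\ln\ln N$, and $K_N^2$ is the quotient of these two numbers.

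### 6.2 Applications of Theorem 8

**Theorem 9.** *Every $n\times n$ matrix $M\succ0$ satisfies $\gamma_2(M)\le(1+o(1))\ln n/\ln\ln n$, uniformly in $M$. Some $M\succ0$ with unit diagonal satisfies $\gamma_2(M)\ge(1-o(1))\ln n/\ln\ln n$.*

*Proof.* See Appendix A.5. ∎

*Proof of Theorem 1.* For $\tau=1$, use Proposition 2. For $\tau=2$, combine (5) with Theorem 9. For $\tau\ge3$, combine (5) with Theorems 6 and 7. All the examples have unit diagonal, so the argument covers $A_0$ as well. ∎

**Corollary 10.** *For every Euclidean random vector $X$ with at most $N$ values, there is a real 1-Lipschitz function $\Phi$ with*
$$\operatorname{Var}\Phi(X)\ge(1-o(1))\frac{\ln\ln N}{2\ln N}\,\mathbf E\|X-\mathbf EX\|^2 .$$
*The error term depends only on $N$, and the constant $2$ cannot be decreased.*

*Proof.* See Appendix A.6. ∎

## A Proofs

### A.1 Proof of Proposition 4

(i) By $M$-smoothness,
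$$\xi(x^{t+1})\le\xi(x^t)-\eta(1-\eta/2)\,q_{S_t}(\nabla f(x^t)).$$
Given $x^t$, the expectation of $q_{S_t}(\nabla f(x^t))$ is at least $\theta\|\nabla f(x^t)\|^2\ge2\mu\theta\,\xi(x^t)$. Iterating gives the claim.

(ii) For a unit vector $g$, the function $f(x)=\frac\mu2\langle g,x\rangle^2$ is $M$-smooth and $\mu$-PL. Step $t$ multiplies $\langle g,x\rangle$ by $1-y_t$, where
$$y_t=\eta\mu\, q_{S_t}(g)\le\eta\mu/\lambda_{\min}(M)\le\eta/2.$$
Since $-\ln(1-y)\le y+y^2$ on $[0,\frac12]$,
$$\xi(x^k)\ge\exp\Big(-(2+\eta)\eta\mu\sum_{t<k}q_{S_t}(g)\Big)\xi(x^0).$$
For an arbitrary rule, choose $g$ attaining $\theta^{\rm gr}_\tau$. For an oblivious rule, choose an eigenvector for the smallest eigenvalue of $\frac1k\sum_{t<k}\mathbf EM_{[S_t]}^{-1}$. That eigenvalue is at most $\theta^{\rm ran}_\tau$, and Jensen's inequality finishes the proof. ∎

### A.2 Proof of Lemma 5

By (3), $q_S(g)\le g^\top M^{-1}g$. Taking $g$ to be a top eigenvector of $M$ gives the first bound. For any sampling, $P=\mathbf EM_{[S]}^{-1}$ satisfies $\tau=\operatorname{tr}(MP)\ge\lambda_{\min}(P)\operatorname{tr}M$. This gives the upper bound on $\theta^{\rm ran}_\tau$.

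For the lower bound, sample $S$ with probability proportional to $\det M_S$. Let $\lambda$ be the vector of eigenvalues of $M$, let $\lambda_{-i}$ omit its $i$th entry, and let $\sigma_j$ be the $j$th elementary symmetric polynomial. By [14, Lemmas 3.2 and 3.3], the eigenvalues of $P$ are $\sigma_{\tau-1}(\lambda_{-i})/\sigma_\tau(\lambda)$. Since $\tau\sigma_\tau\le\sigma_1\sigma_{\tau-1}$ on nonnegative vectors,
$$\frac{\sigma_\tau(\lambda)}{\sigma_{\tau-1}(\lambda_{-i})}=\lambda_i+\frac{\sigma_\tau(\lambda_{-i})}{\sigma_{\tau-1}(\lambda_{-i})}\le\lambda_{\max}+\frac{\operatorname{tr}M}\tau .$$

Finally, let $M$ have unit diagonal and let $S$ be uniform. Each index belongs to $S$ with probability $p=\tau/n$, and each pair with a probability $p'\le p^2$. For $\|g\|=1$, let $h$ equal $g$ on $S$ and zero elsewhere. Then $\mathbf E\langle g,h\rangle=p$ and
$$\mathbf Eh^\top Mh=p-p'+p'g^\top Mg\le p(1+p\lambda_{\max}).$$
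Using $h/(1+p\lambda_{\max})$ in (3) gives $\mathbf Eq_S(g)\ge p/(1+p\lambda_{\max})=1/(\lambda_{\max}+n/\tau)$. ∎

### A.3 Proof of Theorem 7

Put $r=n/\tau$, $d=\lceil\ln^2r\rceil$ and $m=\lfloor r/d^3\rfloor$. Take $u_1,\dots,u_m\in\mathbb R^d$ and $\beta$ from Lemma 12.

**Construction.** View $\mathbb R^{\tau d}$ as an orthogonal sum of $\tau$ copies of $\mathbb R^d$. We define $n$ unit vectors $v_i$ in this space.

- In each copy, take the $md$ partial sums $\sum_{l\le k}(u_j)_le_l$, for $j\in[m]$ and $k\in[d]$, and normalize them. For $k=d$ these are the $u_j$ themselves.
- Fill the other $n-\tau md$ positions with the $\tau d$ standard basis vectors, as evenly as possible.

The average multiplicity in the second group is $r/d-m$. For large $r$, each basis vector therefore appears there at least once and at most $r/d+1$ times. Let $M$ be the Gram matrix of the $v_i$.

**The gradient is linear.** Let $\|g\|=1$ and $\max_{|S|=\tau}q_S(g)<\infty$. By (4), $g$ has the same value on all repetitions of a basis vector. These values define $w\in\mathbb R^{\tau d}$.

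The first partial sum of $u_j$ is a multiple of a basis vector. Each later one is a linear combination of its predecessor and a basis vector. These relations have at most $3\le\tau$ terms, so (4) and induction on $k$ give $g_i=\langle w,v_i\rangle$ for all $i$. Consequently,
$$1=\|g\|^2\le(r/d+1+md)\|w\|^2=(1+o(1))\frac rd\|w\|^2. \tag{7}$$
Moreover, by (3), $q_S(g)$ is the squared norm of the projection of $w$ onto $\operatorname{span}\{v_i:i\in S\}$.

**A good block.** We run matching pursuit [6]. Every $w'\in\mathbb R^{\tau d}$ has at least a $1/\tau$ fraction of its squared norm in one copy of $\mathbb R^d$. By Lemma 12, some $v_i$ then satisfies $\langle w',v_i\rangle^2\ge\beta\|w'\|^2/\tau$.

Start from $w'=w$ and replace $w'$ by $w'-\langle w',v_i\rangle v_i$ for such a $v_i$, repeating $\tau$ times. The final residual has squared norm at most $e^{-\beta}\|w\|^2$. A block $S$ containing the selected indices therefore has $q_S(g)\ge(1-e^{-\beta})\|w\|^2$. Since $\beta\to0$, (7) yields
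$$\gamma_\tau(M)=r\,\theta^{\rm gr}_\tau(M)\ge(1-o(1))\beta d=(2-o(1))\ln r .$$
Lemma 3 turns $M$ into a positive definite example. ∎

### A.4 Proof of Theorem 8

We use $\pi$, $F_s$, $V_s$, $R_s$ and $D(s)$ from Lemma 11. Set
$$H=\ln N,\qquad a=B^2\sqrt H,\qquad b=H/B^4,\qquad \ell=\ln(b/a)=\tfrac12B-6\ln B,$$
$$\kappa^2=(1+2/B)H/\ell,\qquad K_N=(1+B^{-3})\kappa .$$
For large $N$ we have $\ell>0$, and $K_N^2=(2+o(1))H/B$ as required.

**Step 1: averaging over scales.** Define
$$\varphi(x,z)=\langle z,x\rangle+\frac1\ell\int_a^b\frac{F_s(x,z)}{s^2}\,ds .$$
By (11) and $\int_a^bds/s=\ell$,
$$\nabla_x\varphi=\frac1\ell\int_a^bV_s\,ds,\qquad\nabla_x^2\varphi\succeq-\frac b\ell I. \tag{8}$$
For $x$ in the support of $\pi$, the Cauchy-Schwarz inequality and Lemma 11(i) give
$$\|\nabla_x\varphi\|^2\le\frac1\ell\int_a^bs\|V_s\|^2ds\le\frac1\ell\Big(\ln\frac1{\pi(x)}+\int_0^b|R_s|\,ds\Big).$$
There are at most $e^H$ support points, so $\ln(1/\pi(X))>H+H/B$ has probability at most $e^{-H/B}$. By Lemma 11(iii) and Markov's inequality, $\int_0^b|R_s(X,Z)|\,ds>H/B$ has probability at most $2B^{-3}$. Hence, for large $N$,
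$$\mathbf P\big(\|\nabla_x\varphi(X,Z)\|>\kappa\big)\le3B^{-3}. \tag{9}$$

**Step 2: the Lipschitz bound.** Let $\mathcal G_z$ be the set of support points $x$ at which both $\|\nabla_x\varphi(x,z)\|\le\kappa$ and $\|\nabla_x\varphi(x,-z)\|\le\kappa$. By (9), $\mathbf P(X\notin\mathcal G_Z)\le6B^{-3}$. Put
$$\psi(x,z)=\tfrac12\big(\varphi(x,z)-\varphi(x,-z)\big).$$
Let $x,x'\in\mathcal G_z$ be at distance $\rho$. Expanding $\varphi$ around each of the two points and using the Hessian bound in (8) gives
$$|\varphi(x,\pm z)-\varphi(x',\pm z)|\le\kappa\rho+\frac b{2\ell}\rho^2 .$$
The same bound follows for $\psi$. If $\rho\le2B/\kappa$, its right-hand side is at most $\kappa\rho\,(1+bB/(\ell\kappa^2))\le K_N\rho$. If $\rho>2B/\kappa$, the clipped values differ by at most $2B\le K_N\rho$. Thus $T(\psi(\cdot,z))$ is $K_N$-Lipschitz on $\mathcal G_z$. Extend it by
$$\Phi_z(x)=T\Big(\min_{x'\in\mathcal G_z}\big\{T(\psi(x',z))+K_N\|x-x'\|\big\}\Big),$$
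and put $\Phi_z=0$ if $\mathcal G_z$ is empty.

If $\pi$ is symmetric, then $\varphi(-x,z)=\varphi(x,-z)$. In that case $\mathcal G_z$ is symmetric and $\psi(\cdot,z)$ is odd. We may then replace $\Phi_z$ by its odd part without changing it on $\mathcal G_z$.

**Step 3: the approximation error.** We have
$$\psi(x,z)-\langle z,x\rangle=\frac1\ell\int_a^b\frac{F_s(x,z)-F_s(x,-z)}{2s}\,\frac{ds}s .$$
For fixed $x$, the variables $F_s(x,Z)$ and $F_s(x,-Z)$ have the same law. The Gaussian Poincaré inequality $\operatorname{Var}F(Z)\le\mathbf E\|\nabla F(Z)\|^2$ and (11) therefore give
$$\mathbf E\Big(\frac{F_s(x,Z)-F_s(x,-Z)}{2s}\Big)^2\le\frac{\operatorname{Var}F_s(x,Z)}{s^2}\le\mathbf E\|V_s(x,Z)\|^2 .$$
Average over $x\sim\pi$. By Jensen's inequality and Lemma 11(ii),
$$\mathbf E\big(\psi(X,Z)-\langle Z,X\rangle\big)^2\le\sup_{s\ge a}D(s)\le2B^{-4}. \tag{10}$$
On the event $X\in\mathcal G_Z$ we use (10) and the fact that $T$ is 1-Lipschitz. Off this event the error is at most $2B$. The total mean square error is at most $2B^{-4}+4B^2\cdot6B^{-3}\le26/B$. ∎

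### A.5 Proof of Theorem 9

**Upper bound.** Let $X$ take each of the values $\pm u_i$ with probability $M_{ii}/(2\operatorname{tr}M)$, and apply Theorem 8 with $N=2n$. Since $\|X\|=1$, the variable $\langle Z,X\rangle$ is standard normal. Hence $\mathbf E\Phi_Z(X)^2\ge1-o(1)$.

Fix $z$ with $\mathbf E\Phi_z(X)^2\ge1-o(1)$, and put $g_i=\sqrt{M_{ii}}\,\Phi_z(u_i)$. As $\Phi_z$ is odd, $\|g\|^2\ge(1-o(1))\operatorname{tr}M$, and both fractions in (6) are at most $K_N^2$. Their denominators sum to $4$ and their numerators are at most $4B^2$, so one of the fractions is at most $2B^2$. Therefore
$$\gamma_2(M)\le\frac{\operatorname{tr}M}{2}\cdot\frac{K_N^2+2B^2}{\|g\|^2}\le(1+o(1))\frac{\ln n}{\ln\ln n}.$$

**Lower bound.** Take $d$, $U$ and $X$ from Lemma 13. Let $X$ have values $y_1,\dots,y_m$ with probabilities $\pi_j$. Choose integers $0\le n_j\le\lceil n\pi_j\rceil$ with sum $n$. Let $v_1,\dots,v_n$ contain $n_j$ copies of each $y_j$, and let $M$ be their Gram matrix.

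Suppose $\|g\|=1$ and $K^2=\max_{|S|=2}q_S(g)<\infty$. By (4), $|g_i\pm g_j|\le K\|v_i\pm v_j\|$ for all $i,j$, including $i=j$. Thus $\Phi(\pm v_i)=\pm g_i$ is a well-defined odd $K$-Lipschitz function. Extend it to an odd $K$-Lipschitz function on $\mathbb R^d$. Then $\mathbf E\Phi(U)=0$, and $|\Phi|\le K$ on the unit sphere. By Lemma 13,
$$\frac1n=\sum_j\frac{n_j}n\Phi(y_j)^2\le\mathbf E\Phi(X)^2+\frac mnK^2\le(1+o(1))\frac{K^2}d .$$
Hence
$$\gamma_2(M)=\frac n2\,\theta^{\rm gr}_2(M)\ge(1-o(1))\frac d2=(1-o(1))\frac{\ln n}{\ln\ln n}.$$
Lemma 3 again gives a positive definite example. ∎

### A.6 Proof of Corollary 10

We may assume $\mathbf EX=0$ and $\mathbf E\|X\|^2=1$. If $\operatorname{Var}\|X\|\ge K_N^{-2}$, take $\Phi=\|\cdot\|$. Otherwise,
$$\mathbf E(\|X\|-1)^2=2(1-\mathbf E\|X\|)\le2\operatorname{Var}\|X\|=o(1).$$
The variable $\langle Z,X\rangle$ has the law of $\|X\|\zeta$, with $\zeta$ an independent standard normal. Since $t\mapsto t-T(t)$ is 1-Lipschitz, clipping changes $\langle Z,X\rangle$ in $L^2$ by at most
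$$\|\zeta-T(\zeta)\|_{L^2}+\big\|\|X\|-1\big\|_{L^2}=o(1).$$
Theorem 8 now gives $\|\Phi_Z(X)-\langle Z,X\rangle\|_{L^2}=o(1)$. Subtracting the conditional mean given $Z$ is a contraction of $L^2$ that fixes $\langle Z,X\rangle$. Hence $\mathbf E\operatorname{Var}(\Phi_Z(X)\mid Z)\ge1-o(1)$, and $\Phi_z/K_N$ has the required variance for some $z$.

For optimality, apply Lemma 13 with $n=N$. There $\|\mathbf EX\|\le\delta$, so $\mathbf E\|X-\mathbf EX\|^2=1-o(1)$. Every 1-Lipschitz function of $X$ has variance at most $(1+o(1))/d$. ∎

## B Technical Lemmas

### B.1 Lemma 11

Let $X$ and $Z$ be as in Theorem 8, and let $\pi$ be the law of $X$. For $s\ge0$ and $x,z\in\mathbb R^d$, define
$$F_s(x,z)=\ln\sum_y\pi(y)\exp\Big(s\langle z,y-x\rangle-\frac{s^2}2\|y-x\|^2\Big).$$
Normalize the summands to a probability distribution on $y$. Under this distribution, let $V_s(x,z)$ be the mean of $y-x$, and let $C_s(x,z)$ be the covariance of $y$. Put $R_s=\langle z,V_s\rangle-s\operatorname{tr}C_s$. Direct differentiation gives
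$$\begin{gathered}\nabla_zF_s=sV_s,\qquad\nabla_zV_s=sC_s,\qquad\partial_sF_s=R_s-s\|V_s\|^2,\\ \nabla_xF_s=-sz+s^2V_s,\qquad\nabla_xV_s=s^2C_s-I.\end{gathered}\tag{11}$$

**Lemma 11.** *Let $D(s)=\mathbf E\|V_s(X,Z)\|^2$. For every $t>0$:*

*(i) $\int_0^ts\|V_s(x,z)\|^2ds\le\ln(1/\pi(x))+\int_0^tR_s(x,z)\,ds$ whenever $\pi(x)>0$;*

*(ii) $D(t)\le2\ln N/t^2$;*

*(iii) $\mathbf E\int_0^t|R_s(X,Z)|\,ds\le2t$.*

*Proof.* Part (i) follows by integrating $\partial_sF_s$, since $F_0=0$ and $F_t(x,z)\ge\ln\pi(x)$.

At $(x,z)=(X,Z)$, the normalized summands form the conditional law of $X$ given $Y=sX+Z$. Thus $V_s=m_s(Y)-X$, where $m_s(Y)=\mathbf E[X\mid Y]$. Also $C_s=\operatorname{Cov}(X\mid Y)$ and $\nabla m_s=sC_s$. In particular, $D(s)\le\mathbf E\|X\|^2\le1$.

For $s>0$, the function $u\mapsto\mathbf E\|m_s(uX+Z)-X\|^2$ is at least $D(u)$, with equality at $u=s$. Both functions can be differentiated under the expectation, because $X$ has finite support. Their derivatives at $s$ therefore agree, and conditioning on $Y$ gives
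$$D'(s)=2s\,\mathbf E\big[(m_s(Y)-X)^\top C_sX\big]=-2s\,\mathbf E\|C_s\|_F^2. \tag{12}$$

We next use Stein's identities (see [1]). For a smooth bounded vector field $V$ with bounded derivative, $R=\langle Z,V(Z)\rangle-\operatorname{div}V(Z)$ satisfies
$$\mathbf ER=0,\qquad\mathbf ER^2=\mathbf E\|V\|^2+\mathbf E\operatorname{tr}\big((\nabla V)^2\big).$$
Apply them to $V_s(x,\cdot)$ and average over $x\sim\pi$. By (11) and (12),
$$\mathbf ER_s=0,\qquad\mathbf ER_s^2=D(s)-\tfrac s2D'(s).$$

By (12), $D$ is nonincreasing. Taking expectations in (i) gives
$$\tfrac12t^2D(t)\le\int_0^tsD(s)\,ds\le\mathbf E\ln\frac1{\pi(X)}\le\ln N,$$
which is (ii). Integration by parts gives
$$\int_0^t\mathbf ER_s^2\,ds=\frac32\int_0^tD(s)\,ds-\frac t2D(t)\le\frac32t,$$
and (iii) follows from the Cauchy-Schwarz inequality. ∎

### B.2 Lemma 12

**Lemma 12.** *Let $r\to\infty$, $d=\lceil\ln^2r\rceil$ and $m=\lfloor r/d^3\rfloor$. There are unit vectors $u_1,\dots,u_m\in\mathbb R^d$ with no zero entries, and a number $\beta=(2-o(1))\ln r/d$, such that $\max_j\langle u_j,w\rangle^2\ge\beta\|w\|^2$ for all $w\in\mathbb R^d$.*

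*Proof.* Fix $\epsilon\in(0,1)$ and put $t=\sqrt{2(1-\epsilon)\ln m}$. Let $Z_1,\dots,Z_m$ be independent standard Gaussian vectors, and fix a $(1/d)$-net of the unit sphere with at most $(3d)^d$ points.

For large $m$, a standard normal exceeds $t$ with probability at least $m^{-1+\epsilon/2}$. The probability that some net point $w$ has $\max_j\langle Z_j,w\rangle<t$ is thus at most $(3d)^d\exp(-m^{\epsilon/2})$. This tends to zero because $m=r^{1-o(1)}$. By Gaussian concentration, with probability at least $1-1/m$,
$$\max_j\|Z_j\|\le\sqrt d+2\sqrt{\ln m}=(1+o(1))\sqrt d .$$

Choose an outcome with both good properties and no zero entries, and let $u_j=Z_j/\|Z_j\|$. Every unit vector $w$ satisfies
$$\max_j\langle u_j,w\rangle\ge\frac{t}{(1+o(1))\sqrt d}-\frac1d=(1-o(1))\sqrt{\frac{2(1-\epsilon)\ln r}d}.$$
Let $\epsilon$ tend to zero sufficiently slowly. ∎

### B.3 Lemma 13

**Lemma 13.** *For large $n$ there is an integer $d=(2+o(1))\ln n/\ln\ln n$ with the following property. Let $U$ be uniform on the unit sphere of $\mathbb R^d$, and put $\delta=1/(\sqrt d\ln d)$. There is a random unit vector $X$, with at most $n/d^2$ values and $\|X-U\|\le\delta$, such that every $K$-Lipschitz $\Phi:\mathbb R^d\to\mathbb R$ satisfies*
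$$\mathbf E\big(\Phi(X)-\mathbf E\Phi(U)\big)^2\le(1+o(1))K^2/d .$$

*Proof.* Let $d$ be the largest integer with $d^2(3\sqrt d\ln d)^d\le n$. Then $\ln n=(\frac12+o(1))d\ln d$, which gives the stated asymptotics. Let $X$ be the point nearest to $U$ in a $\delta$-net of size at most $(3/\delta)^d\le n/d^2$. The Poincaré inequality on the sphere gives $\operatorname{Var}\Phi(U)\le K^2/(d-1)$. Hence
$$\|\Phi(X)-\mathbf E\Phi(U)\|_{L^2}\le K\delta+\frac K{\sqrt{d-1}}=(1+o(1))\frac K{\sqrt d}.\qquad∎$$
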